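# Efficient Estimation of Single-Index Models with Fixed Censored Responses When the Censoring Proportion May Tend to One

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the index parameter of a single-index model whose response is censored at a known detection limit. The link function and the error distribution are unknown, and the limit may rise with the sample size. Let $k_n$ be the expected number of uncensored responses, and let $\sigma_n$ be the median excess over the limit at the most favorable covariate value. We construct one estimator that is asymptotically normal and semiparametrically efficient whenever $k_n/(1+\sigma_n^2)\to\infty$, however slowly. When this ratio stays bounded, no estimator is consistent throughout a neighborhood of the true index and link. We assume bounded continuous covariates, a twice continuously differentiable link, and a Lipschitz error density with finite Fisher information. A von Mises tail condition is added if $k_n/n$ approaches zero. A convex design and a unique nondegenerate maximum of the link are added if $\sigma_n$ approaches zero. The errors need not be symmetric or have any moments.

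**Key words and phrases:** Detection limit, heavy censoring, semiparametric efficiency, single-index model, Tobit model.

## 1. Introduction

An assay reports a concentration only when it exceeds a detection limit. When the substance is scarce, as with viral load under effective treatment, almost all measurements may be censored. It is then unclear how much a large sample reveals about the covariate effects.

The linear normal model of Tobin (1958) has been relaxed in several ways. Lewbel and Linton (2002) and Chen, Dahl and Khan (2005) treated nonparametric regression functions, and Li, Simonoff and Tsai (2007) used sliced inverse regression. Huang, Li, Liang and Tang (2020) observed that censoring preserves a single-index structure in the conditional mean. Their Theorem 1 shows that profile least squares is root-$n$ consistent and asymptotically normal. It assumes a constant limit, symmetric errors with three moments, and three derivatives of the link and of the covariate density.

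Least squares does not use all the information in the data. Efficient procedures based on the conditional law of the response were developed by Delecroix, Härdle and Hristache (2003) and Ma and Zhu (2013). Xu, Jia, Chen and Chen (2026) treat uncensored models with independent errors. These results do not address a vanishing fraction of informative responses.

That situation has been studied for parametric binary regression. Wang (2020) and Wang, Zhang and Wang (2021) obtained the rate $k_n^{-1/2}$ in models of logistic type, and Sei (2014) derived Poisson limits for other known links. Gardes (2018) and Aghbalou et al. (2024) studied dimension reduction for extreme responses, and Yoshida (2022) studied single-index models for the extreme value index. We know of no efficient estimator, and no consistency threshold, for the censored single-index model when the censoring proportion tends to one.

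This paper extends Theorem 1 of Huang et al. (2020) to that range and replaces its variance by the optimal one. Under Assumptions A.1–A.4 below, the same estimator is efficient for every sequence of limits, bounded below, with $k_n/(1+\sigma_n^2)\to\infty$. This condition is also necessary for consistency near the truth.

The optimal rate need not be $k_n^{-1/2}$. With Student errors on $\alpha$ degrees of freedom, consistency requires $k_n\gg n^{2/(\alpha+2)}$. With normal errors, $k_n/n\to0$ and a unique nondegenerate interior maximum of the link, the rate is $k_n^{-1/2}\{\log(n/k_n)\}^{-1/4}$.

Section 2 describes the model and the estimator. Section 3 states the asymptotic results, and Section 4 works out examples. All proofs are in the Supplementary Materials at the end.

## 2. Model and Methods

### 2.1 Model

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$
Y_i=\max(Y_i^*,c_n),\qquad Y_i^*=m(X_i^\top\beta_0)+\epsilon_i .\tag{2.1}
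$$
The pairs $(X_i,\epsilon_i)$ are i.i.d., $\epsilon_i$ is independent of $X_i\in\mathbb R^d$, and $d\ge2$. The vector $\beta_0$ has unit length and a positive first element. The limits $c_n$ are known and bounded below. Nothing else in the model depends on $n$.

Let $f$, $F$ and $S=1-F$ be the density, distribution function and survival function of $\epsilon$. Put $\tau=\sup\{t:S(t)>0\}\le\infty$.

**Assumption A.1.** The density $f$ is Lipschitz on $\mathbb R$, and $\int f'^2/f<\infty$.

**Assumption A.2.** (i) $X$ has a bounded density $p$ that is positive and continuous on a bounded connected open set $G$ and vanishes elsewhere. (ii) $m\in C^2(\mathbb R)$, and $m(x^\top\beta_0)$ is not constant on $G$.

Put $m^*=\max_{x\in\bar G}m(x^\top\beta_0)$ and $t_n=c_n-m^*$. We suppose $t_n<\tau$, since otherwise every response is censored. Let $\sigma_n$ be the smallest median of $\epsilon-t_n$ given $\epsilon>t_n$, and define
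$$
k_n=nP(Y>c_n),\qquad N_n=\frac{k_n}{1+\sigma_n^2}.
$$

### 2.2 The efficient score

Let the columns of $B$ be an orthonormal basis of $\beta_0^\perp$. With $m$ and $m'$ evaluated at $X^\top\beta_0$, define
$$
\varphi_n(X,Y)=-m'\Big\{1(Y>c_n)\frac{f'}{f}(Y-m)+1(Y=c_n)\frac fF(c_n-m)\Big\}B^\top\{X-E(X\mid X^\top\beta_0)\}.
$$
Write $\mathcal V=\operatorname{var}(B^\top X\mid X^\top\beta_0)$ and use the convention $0/0=0$. The corresponding information in the whole sample is
$$
J_n=nE(\varphi_n\varphi_n^\top)=nE\{m'^2I(c_n-m)\mathcal V\},\qquad I(t)=\int_t^\infty\frac{f'^2}{f}+\frac{f(t)^2}{F(t)} .
$$
For a constant limit, $\varphi_n$ has the form given by the general theory of Delecroix et al. (2003) and Ma and Zhu (2013). The difficulty with a moving limit is that the order of $J_n$ is unknown and may differ between directions. The informative covariates may also concentrate on an unknown shrinking set.

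### 2.3 Estimation of $\beta_0$

Split the sample into $K=d+4$ folds of size $\lfloor n/K\rfloor$. If a quantity below is undefined, it may be set arbitrarily.

**Step 1 (standardization, fold 1).** Let $\hat k$ be the number of uncensored observations. Among these, let $\hat\sigma$ be the median of $Y_i-c_n$, and let $\hat x$ and $\hat\Sigma$ be the mean and covariance matrix of $X_i$. Set $\hat A=\hat\Sigma^{-1/2}$ and $Z_i=\hat A(X_i-\hat x)$ for all $i$. Put
$$
\hat N=3+\frac{\hat k}{1+\hat\sigma^2},\quad L=\lceil\log\hat N\rceil,\quad h=\hat N^{-1/(d+4)},\quad h_1=\hat N^{-2/3},
$$
$$
\hat M=\sum_{i\in\text{fold }1}e^{-\|Z_i\|^2},\qquad \omega=\frac{\hat k}{\hat ML^3}.
$$
Partition $[c_n,\infty)$ into $L^2+2$ cells $\mathcal Y_j$: the point $c_n$, then $L^2$ consecutive intervals of length $\hat\sigma/L$, and the remaining half-line.

**Step 2 (pilot and score, fold 2).** Consider the cubes $Q$ of the lattice of side $h$ that lie in $\{\|z\|\le L\}$, with centers $z_Q$. Retain $Q$ if the Gram matrix of the vectors $(1,(Z_i-z_Q)^\top/h)^\top$, summed over $Z_i\in Q$, has smallest eigenvalue at least $\hat Mh^d/L$.

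In each retained cube, regress $1(Y_i\in\mathcal Y_j)$ on $1$ and $Z_i-z_Q$ by least squares. Call the intercept $\hat\pi_{Qj}$ and the slope $\hat\nabla_{Qj}$. Let $\tilde b$ be the longest of all these slopes, scaled to unit length. Let the columns of $\Gamma$ be an orthonormal basis of $\tilde b^\perp$, and put $W_i=\Gamma^\top Z_i$.

Call $u\in\mathbb R$ *covered* if some retained cube has $|\tilde b^\top z_Q-u|\le dh$. Over those cubes, let $\hat P_j(u)$ be the positive part of the average of $\hat\pi_{Qj}$, and let $\hat P^{(1)}_j(u)$ be the average of $\tilde b^\top\hat\nabla_{Qj}$. Define
$$
\hat\psi(u,y)=\sum_j\frac{\hat P_j^{(1)}(u)}{\hat P_j(u)+\omega}1(y\in\mathcal Y_j),\qquad
\hat\iota(u)=\sum_j\frac{\hat P_j^{(1)}(u)^2}{\hat P_j(u)+\omega}.
$$
Both are zero if $u$ is not covered.

**Step 3 (scoring, folds $3,\dots,K$).** Start from $\theta=0$ and make one update on each fold, using its observations with $\|Z_i\|\le L$. Group them into slabs according to the interval $[lh_1,(l+1)h_1)$, $l\in\mathbb Z$, that contains $(\tilde b+\Gamma\theta)^\top Z_i$. Let $u_i$ be the midpoint of that interval and $\bar W_i$ the mean of $W$ in that slab. With $\hat R_i=W_i-\bar W_i$, the update is
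$$
\theta^+=\theta+H^{-1}T,\qquad T=\sum_i\hat R_i\hat\psi(u_i,Y_i),\qquad H=\sum_i\hat\iota(u_i)\hat R_i\hat R_i^\top .\tag{2.2}
$$
Let $\hat\theta$ be the final value. Let $\hat\beta^{(1)}$ be the unit vector proportional to $\hat A(\tilde b+\Gamma\hat\theta)$ with nonnegative first element.

**Step 4 (averaging).** Repeat Steps 1–3 for the other cyclic shifts of the folds. The estimator $\hat\beta$ is the sum of the $K$ resulting vectors, scaled to unit length.

**Remark 1.** Several ingredients are borrowed. Scoring with an estimated score on split samples is due to Bickel (1982) and Schick (1986). Slicing the response follows Li (1991). Refining a local-gradient pilot follows Hristache, Juditsky and Spokoiny (2001). Centering within slabs is related to the differencing of Ahn and Powell (1993). The procedure adapts to the censoring level because Step 1 takes its coordinates and bandwidths from the uncensored observations.

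## 3. Asymptotic Properties

Two further assumptions concern heavy censoring. Both are void when $c_n$ is constant.

**Assumption A.3** (imposed only if $\liminf k_n/n=0$). On some interval $(\tau_0,\tau)$, $f$ is positive and continuously differentiable. The function $a=S/f$ satisfies $a'(t)\to\gamma\in(-1/2,\infty)$ as $t\uparrow\tau$.

**Assumption A.4** (imposed only if $\liminf\sigma_n=0$). (i) $G$ is convex, and $p$ extends from $G$ to a positive continuous function on $\bar G$. (ii) $m$ has a unique maximizer $u^*$ on $\{x^\top\beta_0:x\in\bar G\}$, and $m'(u^*)$ and $m''(u^*)$ are not both zero.

Assumption A.3 is the von Mises condition (de Haan and Ferreira, 2006), and $\gamma>-1/2$ is the usual range for regular likelihood theory (Smith, 1985). Normal, Laplace, logistic and all Student distributions satisfy A.1 and A.3. Assumption A.4(ii) allows every link with nonvanishing derivative, as well as a unique nondegenerate interior maximum.

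**Theorem 1.** *Under Assumptions A.1–A.4, suppose that $N_n\to\infty$. Then $J_n$ is nonsingular for large $n$, $\hat\beta\to\beta_0$ in probability, and*
$$
J_n^{1/2}B^\top(\hat\beta-\beta_0)=\Psi_n+o_p(1)\xrightarrow{D}N(0,\mathrm{Id}),\qquad \Psi_n=J_n^{-1/2}\sum_{i=1}^n\varphi_n(X_i,Y_i).\tag{3.1}
$$
*Further, take $\hat A,\tilde b,\Gamma$ and the last $H$ from the computation of $\hat\beta^{(1)}$, and put $\theta(\beta)=\Gamma^\top\hat A^{-1}\beta/(\tilde b^\top\hat A^{-1}\beta)$. Then*
$$
K\{\theta(\hat\beta)-\theta(\beta_0)\}^\top H\{\theta(\hat\beta)-\theta(\beta_0)\}\xrightarrow{D}\chi^2_{d-1}.\tag{3.2}
$$

Statement (3.2) gives a confidence region without knowledge of the rate. The next theorem shows that the variance in (3.1) is optimal, even if $f$ and $p$ are known.

**Theorem 2.** *Assume the conditions of Theorem 1. Every subsequence has a further subsequence along which the following holds. For each $\zeta\in\mathbb R^{d-1}$ there are unit vectors $\beta_{n,\zeta}\to\beta_0$ and $C^2$ links $m_{n,\zeta}$, equal to $\beta_0$ and $m$ when $\zeta=0$, such that $m_{n,\zeta}\to m$ in $C^1$ on compact sets and $J_n^{1/2}B^\top\beta_{n,\zeta}\to\zeta$. The corresponding laws of the sample satisfy, under $P_{n,0}$,*
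$$
\log\frac{dP_{n,\zeta}}{dP_{n,0}}=\zeta^\top\Psi_n-\tfrac12\|\zeta\|^2+o_p(1).\tag{3.3}
$$
*For every estimator $\check\beta$ and every loss $\mathcal L\ge0$ with closed, convex, symmetric sublevel sets,*
$$
\sup_{\mathcal Z\text{ finite}}\ \liminf_n\ \max_{\zeta\in\mathcal Z}E_{n,\zeta}\,\mathcal L\{J_n^{1/2}B^\top(\check\beta-\beta_{n,\zeta})\}\ \ge\ E\mathcal L\{N(0,\mathrm{Id})\}.\tag{3.4}
$$
*The estimator $\hat\beta$ attains equality when $\mathcal L$ is also bounded and continuous.*

The condition $N_n\to\infty$ cannot be weakened.

**Theorem 3.** *Under Assumptions A.1–A.3, suppose that $N_n$ is bounded along a subsequence. Let $\beta_1$ be a unit vector and $m_1$ a continuous function with $m_1(x^\top\beta_1)\le m(x^\top\beta_0)$ on $G$. Along that subsequence, any estimator that converges in probability to $\beta_0$ under $(\beta_0,m)$ also converges in probability to $\beta_0$ under $(\beta_1,m_1)$.*

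For a suitable constant $C$, the link $m_1=m-C\|\beta_1-\beta_0\|$ qualifies for every $\beta_1$. Hence no estimator is consistent throughout a neighborhood of $(\beta_0,m)$.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) If $\liminf\sigma_n>0$, all eigenvalues of $J_n$ are of exact order $N_n$.*

*(ii) If $\sigma_n\to0$, they are of order at least $k_n$. Their exact order is $k_n/\sigma_n$ if $u^*$ is interior to the range of the index, or if $m'(u^*)\ne0$ and $G$ is a ball. It is $k_n$ if $m'(u^*)\ne0$, $G=(0,1)^d$ and $\beta_0$ has no zero element.*

For a constant limit $c$, we have $J_n=nJ$, and Theorem 1 gives $\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N(0,BJ^{-1}B^\top)$ under A.1–A.2 alone. We compare this with profile least squares. Because $Y$ is heteroscedastic, the limiting covariance of that estimator in the coordinates $B$ has the sandwich form of Ichimura (1993):
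$$
\Sigma_{LS}=\Xi_1^{-1}\Xi_2\Xi_1^{-1},\qquad \Xi_1=E\{m'^2S(c-m)^2\mathcal V\},\quad \Xi_2=E\{m'^2S(c-m)^2\operatorname{var}(Y\mid X)\mathcal V\}.
$$

**Proposition 1.** *Assume A.1–A.2 and $E\epsilon^2<\infty$. Then $\Sigma_{LS}\succeq J^{-1}$. If the condition in A.3 holds with $\gamma\ge0$, then $\Sigma_{LS}\succeq\{2-o(1)\}J^{-1}$ as $c\uparrow m^*+\tau$.*

Thus, even for normal errors, least squares loses at least half of the information in the limit of heavy censoring.

**Remark 2.** Relative to Huang et al. (2020), we drop symmetry, all moment conditions, differentiability of $p$ and the third derivative of $m$. Our assumptions are nevertheless not formally implied by theirs, since we require finite Fisher information, a globally Lipschitz $f$ and a connected $G$. Our results concern the index only. They are asymptotic, and we have not studied finite-sample performance.

## 4. Examples

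In each example A.2 holds, $k_n\to\infty$ and $k_n/n\to0$. We use $\sigma_n\asymp a(t_n)$ from Lemma 1 and the order of $k_n$ from Lemma 3(d).

**Example 4.1 (Student errors).** With $\alpha$ degrees of freedom, $\gamma=1/\alpha$, $\sigma_n\asymp t_n$ and $k_n\asymp nt_n^{-\alpha}$. Hence $N_n\asymp k_n(k_n/n)^{2/\alpha}$. The consistency threshold is $k_n/n^{2/(\alpha+2)}\to\infty$, and above it the optimal rate is $k_n^{-1/2}(n/k_n)^{1/\alpha}$.

**Example 4.2 (Laplace or logistic errors).** Here $\sigma_n\asymp1$. The estimator is efficient with rate $k_n^{-1/2}$, however slowly $k_n$ grows.

**Example 4.3 (light tails).** Let A.4 hold with $u^*$ interior, so that $k_n/n\asymp S(t_n)\sigma_n^{1/2}$. For normal errors, $\sigma_n\asymp1/t_n\asymp\{\log(n/k_n)\}^{-1/2}$, and the optimal rate is $k_n^{-1/2}\{\log(n/k_n)\}^{-1/4}$. For $f(t)\propto(1-t^2)_+^\alpha$ with $\alpha>1$, we have $\gamma=-1/(\alpha+1)$ and $k_n/n\asymp\sigma_n^{\alpha+3/2}$. The optimal rate is then $k_n^{-1/2}(k_n/n)^{1/(2\alpha+3)}$.

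## Supplementary Materials

Throughout, $C$ denotes a positive constant independent of $n$, and bounds hold for large $n$. Each assertion may be proved along a further subsequence of an arbitrary subsequence. We may therefore assume one of three cases:

- **Case I:** $t_n\to t_\infty<\tau$. Put $a_n=1$.
- **Case II:** $t_n\to\tau$, and $a_n=a(t_n)$ has a limit in $(0,\infty]$.
- **Case III:** $t_n\to\tau$, and $a_n=a(t_n)\to0$.

In Cases II and III, $k_n/n\le S(t_n)\to0$, so A.3 applies. If $\tau=\infty$, then $a(t)/t\to\gamma\ge0$. If $\tau<\infty$, then $a$ has a limit at $\tau$. That limit is zero because $\int^\tau1/a=\infty$, and hence $\gamma\le0$. In particular, $\gamma>0$ implies $a_n\to\infty$.

Define
$$
\rho_n=S(t_n),\qquad \eta_n=\min(1,1/a_n),\qquad \lambda_n=\rho_n\eta_n^2,
$$
$$
S_n(y)=S(t_n+a_ny)/\rho_n,\qquad f_n=-S_n' .
$$

### S.1 The error tail

In Case I, let $S_\infty(y)=S(t_\infty+y)/S(t_\infty)$. Otherwise let $S_\infty(y)=(1+\gamma y)_+^{-1/\gamma}$, read as $e^{-y}$ when $\gamma=0$. Put $f_\infty=-S_\infty'$.

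**Lemma 1.** *Fix $r>0$, with $r\gamma<1$ in Cases II and III.*

*(a) $\sqrt{f_n}\to\sqrt{f_\infty}$ in the Sobolev space $H^1(-r,\infty)$, and $f_n$ and $f_n'$ are uniformly bounded on $(-r,\infty)$. Also $\sigma_n\asymp a_n$.*

*(b) In Case III, for every $q>0$ and $y>-r$,*
$$
S_n(y)+f_n(y)+|f_n'(y)|+\int_y^\infty f_n'^2/f_n\le C_q(1+|y|)^{-q}.
$$

*Proof.* Assumption A.1 gives $\sqrt f\in H^1(\mathbb R)$. In Case I, the convergence follows from continuity of translation and the bounds from A.1.

In the other cases, put $\bar a_n(y)=a(t_n+a_ny)/a_n$ for $-r\le y<\tau_n=(\tau-t_n)/a_n$. Then $\bar a_n(0)=1$. Since $t_n-ra_n\to\tau$, we have $\bar a_n'\to\gamma$ uniformly. If $\tau_n$ is finite, $\bar a_n$ vanishes there. Hence each $y\ge-r$ with $1+\gamma y>0$ is eventually below $\tau_n$, and $\bar a_n(y)\to1+\gamma y$. Moreover,
$$
S_n(y)=\exp\Big(-\int_0^y\frac1{\bar a_n}\Big),\qquad f_n=\frac{S_n}{\bar a_n},\qquad f_n'=-(1+\bar a_n')\frac{S_n}{\bar a_n^2}.
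$$
So $\sqrt{f_n}$ and its derivative converge pointwise on $\{f_\infty>0\}$.

For $j=0,1,2$, the condition $\gamma>-1/2$ gives
$$
\{\log(S_n/\bar a_n^j)\}'=-(1+j\bar a_n')/\bar a_n\le-1/(C\bar a_n).\tag{S.1}
$$
Thus $S_n/\bar a_n^j$ decreases to zero from a bounded value at $-r$. This bounds $f_n$ and $f_n'$. The identity with $j=2$ also yields, uniformly in $y$,
$$
\int_y^\infty\frac{f_n'^2}{f_n}=\Big\{\frac{(1+\gamma)^2}{1+2\gamma}+o(1)\Big\}\frac{S_n(y)}{\bar a_n(y)^2}.\tag{S.2}
$$
The same formula holds exactly for $f_\infty$. Therefore the $L_2(-r,\infty)$ norms of $\sqrt{f_n}$ and of its derivative converge to those of the limits. Together with the pointwise convergence, this gives convergence in $H^1$.

In every case, $\sigma_n/a_n$ is a median of the density $f_n$ on $(0,\infty)$, which converges in $L_1$. Hence $\sigma_n\asymp a_n$.

In Case III, $\gamma\le0$, so for any $\delta>0$ eventually $\bar a_n(y)\le1+\delta y$ on $[0,\tau_n)$. Then (S.1) gives $S_n/\bar a_n^j\le(1+\delta y)^{-1/(C\delta)}$. Taking $\delta$ small and using (S.2) proves (b). ∎

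In particular, A.4 applies in Case III.

### S.2 A common form for the three cases

Consider coordinates $Z=A_n(X-x_n)$ with $A_n$ nonsingular, and write $\beta_0=s_nA_n^\top b_n$ with a scalar $s_n$. Put
$$
U=b_n^\top Z,\qquad V=(Y-c_n)/a_n,\qquad g_n(u)=\{m^*-m(x_n^\top\beta_0+s_nu)\}/a_n .
$$
Given $X$ with $U=u$, the variable $V$ has density $\rho_nf_n\{v+g_n(u)\}$ on $(0,\infty)$ and its remaining mass at zero. This formula defines a law $P_u$, with expectation $E_u$, for every real $u$.

Also put $G_n=A_n(G-x_n)$, $p_n(z)=p(x_n+A_n^{-1}z)$ and $M_n=n/|\det A_n|$. Then $nE\phi(Z)=M_n\int\phi\,p_n$.

**Lemma 2.** *Along a subsequence, the coordinates can be chosen with the following properties.*

*(P1) $b_n\to b_\infty\ne0$, $|s_n|\|A_n\|\le C$, and $\|z\|\le C(1+|b_n^\top z|)$ on $G_n$.*

*(P2) There is a function $p_\infty$, positive and continuous on an open set $G_\infty$ and zero elsewhere, such that $p_n\to p_\infty$ in $L_1^{\rm loc}(\mathbb R^d)$ and locally uniformly on $G_\infty$.*

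*(P3) $g_n\to g$ and $g_n'/\eta_n\to\dot g$ locally uniformly, for some functions $g$ and $\dot g$. For some $z_0\in G_\infty$, the point $u_0=b_\infty^\top z_0$ satisfies $\dot g(u_0)\ne0$ and $S_\infty\{g(u_0)\}>0$.*

*(P4) For some $\delta>0$, on the interval*
$$
\mathcal U_n=\{u:|u-b_n^\top z|\le\delta(1+\|z\|)\text{ for some }z\in G_n\},
$$
*we have $|g_n''|\le C\eta_n$ and $|g_n'(u)|\le C\eta_n(1+|u|)$. In Cases I and II, the $\mathcal U_n$ are uniformly bounded. In Case III, $g_n(u)\ge|u|/C-C$ on $\mathcal U_n$.*

*These properties persist, along a further subsequence, if $Z$ is transformed by affine maps that are bounded together with their inverses. They also persist if $b_n$ is multiplied by scalars whose absolute values are bounded away from zero and infinity.*

*Proof.* In Cases I and II, take $Z=X$ and $s_n=1$. The set $G$ is connected and $m(x^\top\beta_0)$ is not constant on it. So there are points of $G$ where $m'\ne0$ and $m$ is arbitrarily close to $m^*$. This gives $z_0$, and the other properties are immediate.

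In Case III, let $\kappa=1$ if $m'(u^*)\ne0$, and $\kappa=2$ otherwise. Put $s_n=a_n^{1/\kappa}$ and
$$
\mathcal C_n=\{x\in\bar G:|x^\top\beta_0-u^*|\le s_n\}.
$$
By John's theorem (Schneider, 2014), we can choose $A_n$ and $x_n$ so that $A_n(\mathcal C_n-x_n)$ lies between the centered balls of radii $1$ and $d$. Then $x_n$ and $A_n^{-1}$ are bounded.

Write $(x^\top\beta_0-u^*)/s_n=\alpha_n+b_n^\top z$. On the image of $\mathcal C_n$, this function is bounded by one in absolute value and has a range of length at least one. Hence $|\alpha_n|\le1$ and $1/(2d)\le\|b_n\|\le1$. Pass to a subsequence on which $\alpha_n,b_n,x_n$ and $A_n^{-1}$ converge.

Choose $x^*\in\bar G$ with $x^{*\top}\beta_0=u^*$, and let $z_n^*$ be its image. The set $\mathcal C_n$ contains $x^*+(s_n/C)(\bar G-x^*)$, and hence a ball with radius of order $s_n$. Thus $s_n\|A_n\|\le C$. If $z\in G_n$ and $y=|\alpha_n+b_n^\top z|>1$, convexity puts $z_n^*+(z-z_n^*)/y$ in the image of $\mathcal C_n$. So $\|z-z_n^*\|\le2dy$, and (P1) follows.

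The sets $G_n$ are convex and contain the open unit ball. By Blaschke selection (Schneider, 2014), their closures converge locally, along a subsequence, to a convex set with interior $G_\infty$. Compact subsets of $G_\infty$ eventually lie in $G_n$. Points outside $\bar G_\infty$ eventually lie outside $G_n$, and the boundary is a null set. Continuity of $p$ on $\bar G$ now gives (P2).

Taylor's formula gives the convergence in (P3), with $g(u)=-m^{(\kappa)}(u^*)(\alpha_\infty+u)^\kappa/\kappa!$ and $\dot g=g'$. Take $z_0\in G_\infty$ close to a limit point of $z_n^*$, with $\alpha_\infty+b_\infty^\top z_0\ne0$.

On $\mathcal U_n$, $s_nu$ is bounded. Hence $|g_n''|\le Cs_n^2/a_n\le C$ and $|g_n'(u)|\le C|\alpha_n+u|^{\kappa-1}$. For $z\in G_n$ and $y=|\alpha_n+b_n^\top z|$, A.4(ii) gives $g_n(b_n^\top z)\ge y^\kappa/C$. Moving the argument by at most $\delta(1+\|z\|)$ changes $g_n$ by at most $C\delta(1+y)^\kappa$. A small $\delta$ gives (P4).

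For the last assertion, pass to a subsequence on which the affine maps and scalars converge. Both $z$ and $u$ then change by convergent affine maps with invertible limits, which preserve (P1)–(P4). ∎

From now on we write $\rho,\eta,\lambda,M$ without subscripts, and put $\nu=M\lambda$. Let $\mu$ be Lebesgue measure on $(0,\infty)$ plus a unit mass at zero. Let $\xi_n(u)$ be the square root of the $\mu$-density of $P_u$.

The Cauchy–Schwarz inequality gives $f(t)^2/F(t)\le\int_{-\infty}^tf'^2/f$, so $\sqrt F$ is continuously differentiable. Since also $\sqrt f\in H^1$, the map $\xi_n$ is continuously differentiable in $L_2(\mu)$, with derivative $\dot\xi_n$. Let $\ell_n(u,\cdot)=2\dot\xi_n(u)/\xi_n(u)$ be the score, and put $\iota_n(u)=E_u\ell_n^2$.

**Lemma 3.** *(a) On $\mathcal U_n$,*
$$
P_u(V>0)\le C\rho(1+|u|)^{-d-5},\qquad \iota_n(u)\le C\lambda(1+|u|)^{-d-5}.
$$
*For every interval $\mathcal E\subset[0,\infty)$, the derivative of $u\mapsto P_u(V\in\mathcal E)$ is bounded by $C\rho\eta$ and is $C\rho\eta$-Lipschitz on $\mathcal U_n$.*

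*(b) If $u_n\to u$, then $\lambda^{-1/2}\dot\xi_n(u_n)$ converges in $L_2(\mu)$ to a limit $\dot\xi(u)$. The function $\iota=4\|\dot\xi\|^2$ is continuous, and $\iota(u_0)>0$.*

*(c) For each $u$ and $\delta>0$, there is a bounded function $\chi$ on $[0,\infty)$, whose restriction to $(0,\infty)$ is continuous with compact support, such that $\limsup\lambda^{-1}E_u(\ell_n-\eta\chi)^2\le\delta$.*

*(d) $k_n\asymp M\rho$ and $N_n\asymp\nu$.*

*Proof.* The values of $g_n$ used below lie in the range allowed by Lemma 1. Indeed, they are bounded below, and they tend to zero when $\gamma>0$ in Case II.

We have $P_u(V>v)=\rho S_n\{v+g_n(u)\}$ for $v\ge0$, and
$$
\iota_n=\rho\, g_n'^2\Big\{\int_{g_n}^\infty\frac{f_n'^2}{f_n}+\frac{\rho f_n(g_n)^2}{1-\rho S_n(g_n)}\Big\}.
$$
The term in braces is bounded in Case I, and $\rho\to0$ in the other cases. Part (a) follows by differentiating $P_u(V>v)$ and applying Lemma 1 and (P4).

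On $(0,\infty)$, $\lambda^{-1/2}\dot\xi_n(u)=\{g_n'(u)/\eta\}(\sqrt{f_n})'\{\cdot+g_n(u)\}$. This converges as claimed by Lemma 1(a), (P3) and continuity of translation. At the atom, it converges in Case I by continuity of $(\sqrt F)'$, and it is $O(\rho^{1/2})=o(1)$ otherwise. Convergence along all sequences $u_n\to u$ makes the limit continuous. Finally, $f_\infty$ is integrable and not identically zero on $(g(u_0),\infty)$, so it is not constant there. This proves (b).

For (c), the quantity to be bounded is $\|2\lambda^{-1/2}\dot\xi_n(u)-\chi\rho^{-1/2}\xi_n(u)\|^2$. On $(0,\infty)$, $\rho^{-1/2}\xi_n(u)$ converges to $f_\infty^{1/2}\{\cdot+g(u)\}$, and $\dot\xi(u)$ vanishes almost everywhere on the zero set of this function. Density of continuous compactly supported functions in the weighted $L_2$ space gives $\chi$ on $(0,\infty)$. If $\dot\xi(u)$ vanishes at the atom, take $\chi(0)=0$. Otherwise we are in Case I, $\rho^{-1/2}\xi_n(u)$ has a positive limit at the atom, and $\chi(0)$ can be chosen to cancel that term.

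By dominated convergence, $k_n/(M\rho)\to\int S_\infty\{g(b_\infty^\top z)\}p_\infty(z)\,dz$. This limit is finite by (a) and positive by (P3). Since $1+\sigma_n^2\asymp\eta^{-2}$, (d) follows. ∎

Let $\Gamma$ be a convergent sequence of $d\times(d-1)$ matrices such that the limit of $(b_n,\Gamma)$ is nonsingular. Define
$$
W=\Gamma^\top Z,\qquad e_n(u)=E(W\mid U=u),\qquad R=W-e_n(U),\qquad D=s_nB^\top A_n^\top\Gamma .
$$
Let $q_n(u,w)$ be the density of the image of $p_n(z)\,dz$ under $z\mapsto(b_n^\top z,\Gamma^\top z)$. By (P1) and (P2), the $q_n$ are uniformly bounded, vanish outside $\{\|w\|\le C(1+|u|)\}$, and converge in $L_1^{\rm loc}$ to some $q_\infty$. On that region, $(1+|u|)^{-d-3}$ is integrable. It serves as the dominating function below.

Let $e_\infty(u)$ be the mean of $w$ under the normalized $q_\infty(u,\cdot)$, or zero if that is undefined. For every fixed $r$,
$$
\iint_{|u|\le r}\|e_n-e_\infty\|q_n=\int_{|u|\le r}\Big\|\int\{w-e_\infty(u)\}(q_n-q_\infty)\,dw\Big\|\,du\to0.\tag{S.3}
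$$

**Lemma 4.** *We have $R\ell_n(U,V)=D^\top\varphi_n(X,Y)$, and $D^\top J_nD/\nu$ converges to a positive definite matrix $\Omega$. If $N_n\to\infty$, the array $\nu^{-1/2}R_i\ell_n(U_i,V_i)$ satisfies the Lindeberg condition, and $\Psi_n\xrightarrow{D}N(0,\mathrm{Id})$.*

*Proof.* The identity follows from the chain rule, because $X-E(X\mid U)$ lies in the range of $B$. Lemma 3 and (S.3) give
$$
\frac{D^\top J_nD}{\nu}=\iint\frac{\iota_n}{\lambda}(w-e_n)(w-e_n)^\top q_n\ \to\ \iint\iota\,(w-e_\infty)(w-e_\infty)^\top q_\infty=\Omega .
$$
The product $\iota q_\infty$ is positive on an open set, so $\Omega$ is positive definite. In particular, $D$ and $J_n$ are eventually nonsingular.

For $r\ge2\|\chi\|_\infty$, we have $E_u\{\ell_n^21(|\ell_n|>r)\}\le4E_u(\ell_n-\eta\chi)^2$. By Lemma 3(c), the left side is $o(\lambda)$ for fixed $u$ whenever $r=r_n\to\infty$. Dominated convergence gives the Lindeberg condition and hence the normal limit. ∎

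### S.3 Proof of Theorem 1

We repeatedly condition on earlier folds. Suppose their output lies in a deterministic set with probability tending to one. To prove a convergence in probability, it then suffices to prove it for every deterministic sequence of outputs in those sets, along a further subsequence if necessary.

**Analysis of Step 1.** Use the coordinates of Lemma 2. The density of $(Z,V)$ given $V>0$ is proportional to $p_n(z)f_n\{v+g_n(b_n^\top z)\}$. It converges in $L_1$ to a probability density, and its fourth moments in $z$ are bounded by Lemma 3(a).

Since $k_n\to\infty$, we have $K\hat k/k_n\to1$ in probability. The sample mean and covariance of the uncensored $Z_i$ converge in probability, the covariance to a positive definite matrix. So, with probability tending to one, $\hat\sigma\asymp a_n$, and $\hat A(X-\hat x)$ is an affine transform of $Z$ that is bounded together with its inverse.

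On this event, $\hat M$ lies between $C^{-1}\sum e^{-C\|Z_i\|^2}$ and $C\sum e^{-\|Z_i\|^2/C}$. Both sums have mean of order $M\to\infty$ and variance $O(M)$. Hence $\hat M\asymp M$ with probability tending to one.

Condition on fold 1. By the last part of Lemma 2, we may take $A_n=\hat A$ and $x_n=\hat x$. Then
$$
\hat N\asymp\nu,\qquad L\asymp\log\nu,\qquad \nu h^d\asymp h^{-4},\qquad \omega\asymp\rho L^{-3}.
$$
Write $\tilde O(x)$ for a quantity bounded by $CL^Cx$, and $\tilde O_p(x)$ if that bound holds with probability tending to one.

**Analysis of Step 2.** Let $P_j(u)=P_u(Y\in\mathcal Y_j)$. The number of cubes and cells is polynomial in $\nu$, and $Mh^d\ge M\rho h^d\ge\nu h^d\gg L^C$. Each cell indicator, including that of $\{c_n\}$, has conditional variance at most $C\rho$. Bernstein's inequality and a union bound therefore give the following, simultaneously and with probability tending to one:

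- Each cube contains at most $CMh^d$ points.
- Each Gram matrix is within $C(Mh^dL)^{1/2}$ of its expectation.
- In each cube, the sum of the regressor vectors $(1,(Z_i-z_Q)^\top/h)^\top$ multiplied by $1(Y_i\in\mathcal Y_j)-P_j(U_i)$ has norm at most $C(M\rho h^dL)^{1/2}$.

By the second statement, every cube under consideration on which $p_n\ge L^{-1/2}$ is retained. In particular, all cubes meeting a given compact subset of $G_\infty$ are eventually retained.

A retained cube meets $G_n$, so Lemma 3(a) applies on it. There $P_j(b_n^\top z)$ differs from its linearization at $z_Q$ by at most $C\rho\eta h^2$. The error in $(\hat\pi_{Qj},h\hat\nabla_{Qj})$ is thus at most
$$
\frac{CL}{Mh^d}\{Mh^d\rho\eta h^2+(M\rho h^dL)^{1/2}\}=\tilde O(\rho\eta h^2).
$$
That is, uniformly over retained cubes and cells,
$$
\hat\pi_{Qj}=P_j(b_n^\top z_Q)+\tilde O(\rho\eta h^2),\qquad \hat\nabla_{Qj}=P_j'(b_n^\top z_Q)b_n+\tilde O(\rho\eta h).\tag{S.4}
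$$

Choose $v_0>0$ with $f_\infty\{v_0+g(u_0)\}>0$, and let $v_n\to v_0$ be cell boundaries on the scale of $V$. At the center of the cube containing $z_0$, we have $|\partial_uP_u(V>v_n)|\ge\rho\eta/C$. So $|P_j'|\ge\rho\eta/(CL^2)$ there for some $j$. By (S.4), the longest slope has at least this order of length, and $\tilde b=\pm b_n/\|b_n\|+\tilde O(h)$.

Condition on fold 2. Rescale $b_n$, and pass to a subsequence on which $\Gamma$ converges, so that
$$
b_n=\tilde b+\Gamma\theta_0,\qquad\theta_0=\tilde O(h).
$$
Define $\psi(u,y)=P_j'(u)/\{P_j(u)+\omega\}$ for $y\in\mathcal Y_j$. Suppose $u$ is covered and $u'=u+\tilde O(h)$. By (S.4) and Lemma 3(a), $\hat P_j(u)$ and $\hat P_j^{(1)}(u)$ are within $\tilde O(\rho\eta h)$ of $P_j(u')$ and $P_j'(u')$. Writing $\hat\psi_j$ for the value of $\hat\psi$ on $\mathcal Y_j$, we obtain
$$
\hat\psi=\tilde O(\eta),\qquad \hat\psi(u,\cdot)-\psi(u',\cdot)=\tilde O(\eta h),\tag{S.5}
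$$
$$
\hat\iota(u)=\sum_j\hat\psi_j(u)P_j'(u')+\tilde O(\lambda h)=E_{u'}(\psi\ell_n)+\tilde O(\lambda h).\tag{S.6}
$$

Next put $\varrho_n(u)=E_u(\psi-\ell_n)^2$. We claim that
$$
\varrho_n\le4\iota_n,\qquad \varrho_n(u)=o(\lambda)\quad\text{for each fixed }u.\tag{S.7}
$$
Let $\Pi$ take the $P_u$-conditional mean on each cell and multiply it by $P_j/(P_j+\omega)$. Then $\psi=\Pi\ell_n$, and $\Pi$ is a contraction of $L_2(P_u)$. This gives the first claim.

For $\chi$ as in Lemma 3(c), the oscillation on the cells tends to zero uniformly, and it is zero on the censored cell. Hence
$$
E_u(\Pi\chi-\chi)^2\le o(\rho)+C\sum_j\frac{P_j\omega^2}{(P_j+\omega)^2}\le o(\rho)+CL^2\omega=o(\rho).
$$
The second claim follows from Lemma 3(c) and the bound $\|\Pi\ell_n-\ell_n\|\le2\|\ell_n-\eta\chi\|+\eta\|\Pi\chi-\chi\|$ in $L_2(P_u)$.

**Analysis of Step 3.** Write $\ell_i=\ell_n(U_i,V_i)$. Sums run over the current fold, and we set $\hat R_i=0$ when $\|Z_i\|>L$.

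**Lemma 5.** *Let $\theta$ be deterministic with $\Delta=\theta_0-\theta=\tilde O(h)$. In (2.2), $KH/\nu\to\Omega$ in probability, and*
$$
\theta^+-\theta_0=K(\nu\Omega)^{-1}\sum_iR_i\ell_i+o_p(\nu^{-1/2})+\tilde O_p(h\|\Delta\|).
$$

*Proof.* There are $\tilde O_p(M)$ observations with $\|Z_i\|\le L$. For each of them,
$$
U_i=u_i+\Delta^\top W_i+O(h_1)=u_i+\tilde O(h).\tag{S.8}
$$
Together with (P1), this gives $\|\hat R_i\|+\|R_i\|\le C(1+|U_i|)$.

*Centering.* We first show that
$$
\sum_i\|\hat R_i-R_i\|^2\iota_n(U_i)=o_p(\nu).\tag{S.9}
$$
By Lemma 3(a), the terms with $|U_i|>r$ have total expectation at most $C\nu/r$. It therefore suffices to show, for fixed $r$, that $\sum_{|U_i|\le r}\|\bar W_i-e_n(U_i)\|=o_p(M)$. By (P1), the restriction $\|Z_i\|\le L$ is eventually inactive in the slabs involved.

For a continuous function $e$, put $\delta_e=\iint_{|u|\le r+2}\|e-e_\infty\|q_\infty$, and use
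$$
\|\bar W_i-e_n(U_i)\|\le\|\bar W_i-e(u_i)\|+\|e(u_i)-e(U_i)\|+\|e(U_i)-e_n(U_i)\|.
$$
The middle terms have total expectation $o(M)$ by (S.8). The last terms have total expectation at most $M\{\delta_e+o(1)\}$ by (S.3).

The first terms sum to at most $\sum_{\text{slabs}}\|\sum_{i\in\text{slab}}\{W_i-e(u_i)\}\|$, over the $O(1/h_1)$ slabs with midpoint in $[-r-1,r+1]$. Each inner sum has variance $O(Mh_1)$. The standard deviations therefore total $O\{M(Mh_1)^{-1/2}\}$, which is $o(M)$ because $M\ge\nu$. The image of $p_n$ under $z\mapsto((\tilde b+\Gamma\theta)^\top z,\Gamma^\top z)$ also converges to $q_\infty$ in $L_1^{\rm loc}$. So the norms of the expectations total at most $M\{\delta_e+o(1)\}$. Since $\delta_e$ can be made arbitrarily small, (S.9) follows.

*Score approximation.* Next, with $\hat\psi_{(i)}=\hat\psi(u_i,Y_i)$,
$$
\sum_i\|\hat R_i\|^2\big[\operatorname{var}(\hat\psi_{(i)}-\ell_i\mid X_i)+|\hat\iota(u_i)-\iota_n(U_i)|\big]=o_p(\nu).\tag{S.10}
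$$
For any bounded $\phi$, comparison with the constant $\phi(c_n)$ gives $\operatorname{var}\{\phi(Y)\mid X\}\le4\rho\|\phi\|_\infty^2$. If $u_i$ is covered, (S.5) and (S.6) therefore bound the bracket by
$$
2\varrho_n(U_i)+\{\varrho_n(U_i)\iota_n(U_i)\}^{1/2}+\tilde O(\lambda h).
$$
These terms contribute $o_p(\nu)$ by (S.7) and dominated convergence.

If $u_i$ is not covered, the bracket equals $2\iota_n(U_i)$. Let $\mathcal K\subset G_\infty$ be compact. If $Z_i\in\mathcal K$, some point at distance $o(1)$ from $Z_i$ satisfies $\tilde b^\top z=u_i$. Its cube is retained, so $u_i$ is covered. The uncovered terms thus have total expectation at most
$$
C\nu\Big\{\int_{\mathcal K^c}(1+\|z\|)^{-d-3}p_\infty(z)\,dz+o(1)\Big\}.
$$
Letting $\mathcal K$ increase to $G_\infty$ proves (S.10).

*Consequences.* Let $\mathbf X$ denote the covariates of the fold. Computing conditional variances and using (S.9) and (S.10),
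$$
T-E(T\mid\mathbf X)=\sum_iR_i\ell_i+o_p(\nu^{1/2}).\tag{S.11}
$$
The same two bounds and the Cauchy–Schwarz inequality give $H=\sum_i\iota_n(U_i)R_iR_i^\top+o_p(\nu)$. The last sum has mean $\nu\Omega/K+o(\nu)$ and variance $O(M\lambda^2)=o(\nu^2)$. Hence $KH/\nu\to\Omega$.

*Conditional mean.* By Lemma 3(a) and (S.8),
$$
P_j(U_i)=P_j(u_i)+P_j'(u_i)W_i^\top\Delta+\tilde O\{\rho\eta(h_1+\|\Delta\|^2)\}.
$$
Within each slab, $u_i$ is constant, $\sum\hat R_i=0$ and $\sum\hat R_iW_i^\top=\sum\hat R_i\hat R_i^\top$. Therefore (S.5) and (S.6) yield
$$
E(T\mid\mathbf X)=\sum_i\hat R_i\sum_j\hat\psi_j(u_i)P_j(U_i)=H\Delta+\tilde O_p\{\nu(h_1+h\|\Delta\|)\}.
$$
Combine this with (S.11), and note that $\tilde O(h_1)=o(\nu^{-1/2})$. ∎

Each update uses a new fold. By induction, the error after $l$ updates is $\tilde O_p(h^{l+1}+\nu^{-1/2})$. After $d+1$ updates it is $\tilde O_p(\nu^{-1/2})$, because $(d+2)/(d+4)>1/2$. Applying Lemma 5 to the last update, and then Lemma 4,
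$$
\hat\theta-\theta_0=K(D^\top J_nD)^{-1}D^\top\sum_{i\in\text{fold }K}\varphi_n(X_i,Y_i)+o_p(\nu^{-1/2}).
$$

**Analysis of Step 4.** The vector $\hat\beta^{(1)}$ is proportional to $\beta_0+s_nA_n^\top\Gamma(\hat\theta-\theta_0)$. By (P1) it is consistent, and $B^\top\hat\beta^{(1)}$ equals $D(\hat\theta-\theta_0)$ times a scalar $1+o_p(1)$. Since $\|J_n^{1/2}D\|=O(\nu^{1/2})$,
$$
J_n^{1/2}B^\top\hat\beta^{(1)}=KJ_n^{-1/2}\sum_{i\in\text{fold }K}\varphi_n(X_i,Y_i)+o_p(1).
$$
This statement does not involve the chosen coordinates, and it holds unconditionally. It holds likewise for every cyclic shift.

Each fold is last exactly once. The unused observations, fewer than $K$, contribute $O_p(n^{-1/2})$ to $\Psi_n$. Averaging and rescaling by a scalar $1+o_p(1)$ proves (3.1).

For (3.2), regard $D$ and $s_n$ as random. The preceding argument shows, unconditionally and in probability, that:

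- $|s_n|\|\hat A\|$ is bounded;
- the smallest eigenvalue of $D^\top J_nD$ diverges;
- all eigenvalues of $(D^\top J_nD)^{-1}KH$ tend to one.

Put $\hat\zeta=D^{-1}B^\top\hat\beta/(\beta_0^\top\hat\beta)$, which is $o_p(1)$ by (3.1), and $\hat r=s_n\beta_0^\top\hat A\Gamma\hat\zeta=o_p(1)$. Then
$$
\beta_0+\frac{s_n\hat A\Gamma\hat\zeta}{1-\hat r}=\frac{\beta_0+BD\hat\zeta}{1-\hat r}
$$
is proportional to $\hat\beta$. Hence $\theta(\hat\beta)-\theta(\beta_0)=\hat\zeta/(1-\hat r)$. The statistic in (3.2) therefore equals $\|J_n^{1/2}B^\top\hat\beta\|^2\{1+o_p(1)\}$. ∎

### S.4 Proof of Theorem 2

Use the coordinates of Lemma 2, with $\Gamma$ an orthonormal basis of $b_\infty^\perp$. By truncating and mollifying $e_\infty$ slowly enough, choose smooth functions $\tilde e_n$ with
$$
\tilde e_n\to e_\infty\ \text{a.e.},\qquad\|\tilde e_n(u)\|\le C(1+|u|),\qquad\|\tilde e_n'\|_\infty\le\nu^{1/4}.
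$$
Let $\Delta=D^{-1}J_n^{-1/2}\zeta$, which is $O(\nu^{-1/2})$ by Lemma 4. Put $\beta'=\beta_0+s_nA_n^\top\Gamma\Delta$ and $\beta_{n,\zeta}=\beta'/\|\beta'\|$. Define
$$
m_{n,\zeta}(y)=m\{x_n^\top\beta_0+y'-s_n\Delta^\top\tilde e_n(y'/s_n)\},\qquad y'=\|\beta'\|y-x_n^\top\beta'.
$$
The argument of $m$ tends to the identity in $C^1$ on compact sets. Also $J_n^{1/2}B^\top\beta_{n,\zeta}=\zeta/\|\beta'\|\to\zeta$.

Under these parameters, $V$ given $X$ has law $P_{U'}$, where
$$
U'=U+\Delta^\top\{W-\tilde e_n(U+\Delta^\top W)\}=U+\Delta^\top\{W-\tilde e_n(U)\}+O(\nu^{-3/4}\|W\|).
$$
We have $|U'-U|\le C\nu^{-1/2}(1+|U|)$, so the segment from $U$ to $U'$ lies in $\mathcal U_n$. Write $\xi_n(U')-\xi_n(U)=\int_U^{U'}\dot\xi_n$. Lemma 3(a,b), (S.3) and dominated convergence give
$$
nE\|\xi_n(U')-\xi_n(U)-\Delta^\top R\,\dot\xi_n(U)\|^2\to0.\tag{S.12}
$$

Let $\Lambda_i=2\{\xi_n(U_i')/\xi_n(U_i)-1\}$, evaluated at $V_i$. By (S.12),
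$$
nE(\Lambda_i-\Delta^\top R_i\ell_i)^2\to0,\qquad nE\Lambda_i=-nE\|\xi_n(U')-\xi_n(U)\|^2\to-\|\zeta\|^2/4.
$$
Since $\sum_i\Delta^\top R_i\ell_i=\zeta^\top\Psi_n$, we get $\sum\Lambda_i=\zeta^\top\Psi_n-\|\zeta\|^2/4+o_p(1)$. The Lindeberg condition gives $\sum\Lambda_i^2\to\|\zeta\|^2$ and $\max|\Lambda_i|\to0$ in probability. Expanding $2\sum\log(1+\Lambda_i/2)$ proves (3.3).

The experiments are thus locally asymptotically normal with identity information, and the normalized parameter converges to $\zeta$. In this setting, (3.4) is the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). By (3.1), (3.3) and Le Cam's third lemma, $J_n^{1/2}B^\top(\hat\beta-\beta_{n,\zeta})$ is asymptotically standard normal under every $P_{n,\zeta}$. This gives equality for $\hat\beta$. ∎

### S.5 Proof of Theorem 3

In Case I, $N_n\asymp n$, so we are in Case II or III. By (S.1), $f$ and $S/a^2$ are decreasing on $(t_n,\tau)$, and $|f'|\le CS/a^2$ there.

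Fix $x\in G$. Put $t=c_n-m(x^\top\beta_0)\ge t_n$ and $\delta=m(x^\top\beta_0)-m_1(x^\top\beta_1)\in[0,C]$. If $t\ge\tau$, the two conditional laws of $Y$ coincide. Otherwise, the chi-square divergence of the alternative from the true law is
$$
\int_t^\tau\frac{\{f(y)-f(y+\delta)\}^2}{f(y)}dy+\frac{\{S(t)-S(t+\delta)\}^2}{F(t)} .
$$
By the Cauchy–Schwarz inequality and $S(t)\le F(t)$, the second term is at most the first. The first is at most $S(t)$. Since $f(y)-f(y+\delta)\le CS(y)/a(y)^2$, it is also at most $C\int_t^\tau S/a^3\le C\rho/a_n^2$.

Average over $x$ and multiply by $n$. In Case III, the first bound gives at most $2k_n\le CN_n$. In Case II, $k_n\asymp n\rho$ by Lemma 3(d), and the second bound gives at most $Ck_n/a_n^2\le CN_n$.

The likelihood ratio of the sample therefore has second moment at most $e^{CN_n}$. Any event with true probability $\pi$ has alternative probability at most $(e^{CN_n}\pi)^{1/2}$. Apply this to the event that the estimator lies outside a fixed neighborhood of $\beta_0$. ∎

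### S.6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By Lemmas 3(d) and 4, $J_n$ is bounded above and below by constant multiples of $N_n(DD^\top)^{-1}$. In Cases I and II, take $\Gamma=B$, so that $D=\mathrm{Id}$. This gives (i). In Case III, $N_n\sim k_n$ and $\|D\|\le C$, which gives the lower bound in (ii).

The proof of Lemma 2 needs only that the image of $\mathcal C_n$ lie between two centered balls of fixed radii. In the three listed situations, this holds with a suitable $x_n$ and
$$
A_n=s_n^{-1}\beta_0\beta_0^\top+r_n^{-1}BB^\top .
$$
Here $(s_n,r_n)$ equals $(a_n^{1/2},1)$ for an interior slab, $(a_n,a_n^{1/2})$ for a spherical cap, and $(a_n,a_n)$ for a corner of the cube. Then $b_n=\beta_0$, and $\Gamma=B$ gives $D=(s_n/r_n)\mathrm{Id}$. The eigenvalues have order $k_n(r_n/s_n)^2$, as stated. ∎

*Proof of Proposition 1.* Put $I_0(t)=S(t)^2/\operatorname{var}\{(\epsilon-t)_+\}$ for $t<\tau$, and $I_0(t)=0$ otherwise. The matrix Cauchy–Schwarz inequality gives
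$$
\Sigma_{LS}^{-1}\preceq E\{m'^2I_0(c-m)\mathcal V\}.
$$
The covariance of $(\epsilon-t)_+$ with the censored location score is $-\int_t^\infty(y-t)f'(y)\,dy=S(t)$. Hence $I_0\le I$, which proves the first claim.

For the second, $I(t)\ge f(t)^2/S(t)=S(t)/a(t)^2$ and $\operatorname{var}\{(\epsilon-t)_+\}\ge F(t)E(\epsilon-t)_+^2$, both by the Cauchy–Schwarz inequality. When $\gamma\ge0$, $S_\infty(y)\ge e^{-y}$ for $y\ge0$. Lemma 1 and Fatou's lemma then give
$$
\liminf_{t\uparrow\tau}\frac{E(\epsilon-t)_+^2}{S(t)a(t)^2}\ge2\int_0^\infty yS_\infty(y)\,dy\ge2 .
$$
So $I_0(t)\le\{1/2+o(1)\}I(t)$, uniformly over $t\ge c-m^*$, as $c\uparrow m^*+\tau$. ∎
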